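# Best-Reply Dynamics in Large Aggregative Games Converge in Almost Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$-player games in which payoffs depend on the opponents through one number, on which each player has a small influence. Best replies can cycle in these games. We prove that cycles are confined to an exponentially small set of orders of moves. Fix any revision schedule in which nobody waits too long, and assign the players to its positions at random, once. If players reply to a rounded and slightly noisy aggregate, then in every such game they reach a pure approximate Nash equilibrium within a number of rounds that does not depend on $n$, and they are in equilibrium with frequency exponentially close to 1. If best replies are piecewise smooth and the schedule is periodic, then exact best replies converge to an exact Nash equilibrium from every initial profile. No monotonicity, uniqueness or genericity is assumed.

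## 1 Introduction

Uncoupled dynamics need exponential time to find an equilibrium of a general $n$-player game [10]. Babichenko [2] identified a broad class in which best replies find one quickly. In large two-action anonymous games, with arbitrarily different Lipschitz payoffs, best replies to the rounded proportion reach an approximate equilibrium in $O(n\log n)$ steps.

That result requires the mover to be drawn afresh at every step, as if all players had identical memoryless clocks. Actual timing is often quite different. Contracts come up for renewal on fixed dates, some agents review their decisions more often than others, and computers poll their clients in a loop. Timing does matter here: Remark 2 of [2] exhibits a game in which round-robin play cycles forever. So is convergence a property of these games, or of the clock?

We show that, to a large extent, it is a property of the games. Separate an order of moves into a *schedule*, which lists the seats that move, and a *seating*, which places the players in the seats. An adversary may choose the game and the schedule, subject to a mild bound on waiting times. The seating is then drawn once, and the adversary may choose the initial profile after seeing it. We prove three results.

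1. In every Lipschitz game with a scalar aggregate, best replies to a rounded and slightly noisy aggregate are in $O(\varepsilon)$-equilibrium in all but $O(1/\varepsilon^2)$ of exponentially many rounds.
2. If best replies are piecewise smooth and the schedule is periodic, neither rounding nor noise is needed, and play converges to an *exact* equilibrium. In particular, Cournot's sequential adjustment process converges globally for all but an $e^{-cn}$ fraction of the $n!$ orders.
3. For the noiseless updating rule of [2], all but an $e^{-cn}$ fraction of the round-robin orders reach an approximate equilibrium in $O(n)$ steps. This is optimal, since every player may have to move.

The common reason is a potential function. It is not a potential of the game, and single best replies can lower it. But it is almost monotone along any order in which the recent movers form a representative sample of the population.

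## 2 Related Literature

The closest works are [2] and its extension to aggregative games [3], which proves a tight quasi-linear bound for its dynamic. Aghaeeyan and Ramazi [1] show that fluctuations vanish in large mixed populations of conformists and nonconformists, again with a uniformly random mover. Under uniform choice, the drift of the aggregate depends only on the aggregate (compare Ely and Sandholm [9]), so the problem is essentially one-dimensional. This reduction is not available for other schedules. We take from [2] and [6] the mean response function $\phi$. We take from [2] the observation that play is near equilibrium once everybody has moved while the aggregate stood still.

Convergence results that do not rely on random timing are known when best replies are all increasing or all decreasing; see Kukushkin [15], Dubey, Haimanko and Zapechelnyuk [8], and Jensen [13]. Potentials obtained by integrating best replies appear in [8] and [13]. Our games mix complements and substitutes freely and have best-reply cycles, so they admit no such potential. Dindoš and Mezzetti [7] use random better replies under a local monotonicity condition. Kara, Martins and Arcak [14] study Erlang clocks in population games. Heinrich et al. [11] show that in random games without aggregative structure, cyclic orders usually fail to converge.

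The formal continuum limit of round-robin play is $\dot p(s)=\phi(p(s))-\phi(p(s-1))$. Cooke and Yorke [5] proved that bounded solutions of this equation converge. Our potential is a discrete relative of the energy identities for Volterra equations with nonincreasing kernels; see Londen [16]. A continuum limit describes a finite game only approximately and only for a bounded time. Here we need arbitrary schedules, unbounded horizons, and exact convergence for a fixed finite population.

## 3 Formal Treatment

**Games.** Player $i\in[n]$ has a compact action set $A^i$ and a continuous *contribution* $w^i:A^i\to[0,1]$. The *aggregate* is $p(a)=\frac1n\sum_i w^i(a^i)$. A game with payoffs $U^i$ is *$\lambda$-Lipschitz aggregative* if
$$|U^i(a)-u^i(a^i,p(a))|\le\lambda/n$$
for continuous functions $u^i:A^i\times[0,1]\to\mathbb R$ that are $\lambda$-Lipschitz in the second variable. The games of [2] are the case $A^i=\{0,1\}$, $w^i(a^i)=a^i$. We write $PNE_\alpha$ for the set of profiles at which no deviation gains more than $\alpha$.

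**Orders of moves.** A *schedule* is a sequence $s_1,s_2,\ldots$ of seats in $[n]$. For a positive integer $T$, it is *$T$-fair* if every seat appears in every $m:=Tn$ consecutive steps. *Round robin* is the schedule $1,\ldots,n,1,\ldots,n,\ldots$

A *seating* is a bijection $\pi$ from seats to players, drawn uniformly before play starts. At step $t$ only player $\pi(s_t)$ moves. The resulting profile is $a(t)$, and $p(t):=p(a(t))$. The profile $a(0)$ is arbitrary and may depend on $\pi$.

Put $t_0=0$, and let $t_r$ be the first step by which every seat has moved since $t_{r-1}$. *Round $r$* consists of the steps in $(t_{r-1},t_r]$. It has between $n$ and $m$ steps.

**Updating.** Throughout, $1/\varepsilon$ is a positive integer and $\lfloor x\rfloor_\varepsilon=\varepsilon\lfloor x/\varepsilon\rfloor$. Fix a maximizer $BR^i(x)$ of $u^i(\cdot,x)$ for every $i$ and $x$. In the dynamic $BR(\varepsilon,\delta)$, where $0\le\delta\le\varepsilon/2$, the mover $i$ at step $t$ plays
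$$BR^i\big(\lfloor p(t-1)+\xi_t\rfloor_\varepsilon\big).$$
The measurement errors $\xi_t$ are uniform on $[0,\delta]$, and independent of each other, of $\pi$ and of $a(0)$. The rule of [2] is the case $\delta=0$. A round is an *equilibrium round* if $a(t)\in PNE_{11\lambda\varepsilon}$ at all of its steps.

The first theorem covers all games and all sufficiently fair schedules.

**Theorem 1.** For every $\varepsilon$ and $0<\delta\le\varepsilon/2$ there are $c>0$ and $n_0$ such that the following holds under $BR(\varepsilon,\delta)$, for every $\lambda$-Lipschitz aggregative game with $n\ge n_0$ and every $T$-fair schedule with $T\le n^{1/7}$.

(a) With probability at least $1-e^{-cn/T^6}$, all but at most $110/\varepsilon^2$ of the first $\lfloor e^{cn/T^6}\rfloor$ rounds are equilibrium rounds.

(b) $\liminf_{N\to\infty}\frac1N\sum_{t\le N}\mathbb P\big(a(t)\in PNE_{11\lambda\varepsilon}\big)\ge1-e^{-cn/T^6}$.

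The second theorem concerns exact best replies. For $L\ge1$, call $f:[0,1]\to\mathbb R$ *$L$-regular* if it is an indefinite integral of a function $f'$ with $\sup|f'|+\operatorname{Var}(f')\le L$, where $\operatorname{Var}$ denotes total variation. Kinks, such as those caused by corner solutions, are allowed.

A game is *$L$-regular* if each $A^i\subset[0,1]$ is an interval, $w^i(a^i)=a^i$, and there are $L$-regular functions $B^i:[0,1]\to A^i$ such that $B^i(\frac1n\sum_{k\ne i}a^k)$ is always an exact best reply to $a^{-i}$. In the *exact dynamic* the mover plays this action.

**Theorem 2.** For every $L$, $T$ and $\varepsilon$ there are $c>0$ and $n_0$ with the following property. Take an $L$-regular $\lambda$-Lipschitz aggregative game with $n\ge n_0$, and a schedule of period at most $Tn$ in which every seat appears. For all but an $e^{-cn}$ fraction of the seatings, and for every initial profile:

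(a) the exact dynamic converges to a pure Nash equilibrium;

(b) all but at most $14T/\varepsilon^2$ of its rounds are equilibrium rounds.

The noise in Theorem 1 cannot be removed in general (Remark 2). For round robin it can.

**Theorem 3.** For every $\varepsilon$ and every positive integer $H$ there are $c>0$ and $n_0$ with the following property. Run $BR(\varepsilon,0)$ under round robin in a $\lambda$-Lipschitz aggregative game with $n\ge n_0$. For all but an $e^{-cn}$ fraction of the seatings, and for every initial profile, all but at most $4/\varepsilon^2$ of any $H$ consecutive rounds are equilibrium rounds.

## 4 Informal Sketch of the Proof

Write $\operatorname{osc}[t,t']$ for the difference between the largest and smallest values of $p$ during $[t,t']$. Call round $r$ *calm* if $\operatorname{osc}[t_{r-1},t_r]<2\varepsilon$. The following lemma, which applies to all our dynamics, reduces approximate equilibrium to calmness.

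**Lemma 1.** Let $n\ge8/\varepsilon$. If at most $N$ of the rounds $2,\ldots,H$ are not calm, then all but at most $2N+2$ of the first $H$ rounds are equilibrium rounds.

*Proof.* Suppose that rounds $r-1$ and $r$ are calm. Let $t$ be a step of round $r$, and let $\tau\le t$ be the last move of player $i$. Then $|p(\tau-1)-p(t)|\le4\varepsilon$.

At any profile $a$, the functions $U^i(\cdot,a^{-i})$ and $u^i(\cdot,p(a))$ differ by at most $2\lambda/n$. Hence, in each of our dynamics, $a^i(t)$ maximizes $u^i(\cdot,x)$ up to $4\lambda/n$ for some $x$ within $\varepsilon$ of $p(\tau-1)$. Moreover, $U^i(\cdot,a^{-i}(t))$ differs from $u^i(\cdot,x)$ by at most $5\lambda\varepsilon+2\lambda/n$. So a deviation gains at most $10\lambda\varepsilon+8\lambda/n\le11\lambda\varepsilon$. □

**The potential.** Let $b^i(x)$ be the expected contribution chosen by player $i$ at aggregate $x$, and put $\phi=\frac1n\sum_ib^i$. For $t\ge t_1$, let $\tau_j(t)\le t$ be the last move of seat $j$, and define
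$$q_j(t)=p(\tau_j(t)),\qquad y_j(t)=\phi(q_j(t)),\qquad e(t)=p(t)-\frac1n\sum_jy_j(t).\tag{1}$$
Thus $y_j$ is what an average player would have chosen in seat $j$. A random seating makes $e$ small along all possible paths of $p$ at once. This uniformity matters because the actual path depends on the seating.

Let $\Phi(x)=\int_0^x\phi$, and define
$$\Psi(t)=\Phi(p(t))-\frac1{2n}\sum_jy_j(t)^2.\tag{2}$$
Suppose that $e\equiv0$ and that a move changes $y_j$ by $\Delta$. The first term of $\Psi$ changes by about $\phi(p)\Delta/n$, and the subtracted term changes by $(\phi(p)\Delta-\Delta^2/2)/n$. So $\Psi$ rises by about $\Delta^2/2n$, whichever seat moved and whatever the shape of $\phi$. Since $\Psi$ is bounded, most rounds should be calm.

**Long horizons.** The errors could accumulate over many rounds. We show that $\Psi$ can fall only through a set of levels of small measure, so they do not.

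**Exact convergence.** If the exact dynamic kept oscillating, at any amplitude, we could magnify the oscillation to unit size. Our estimates survive this magnification. They force $p$ to drift slowly back and forth across an interval on which $\phi'$ is close to 1. We show that such an interval can be crossed in only one direction.

## 5 Formal Proof of the Main Theorems

We use Hoeffding's inequality for sampling without replacement [12]. If $n$ numbers lie in an interval of length $R$, their sum over a uniformly random subset of a given size deviates from its mean by at least $x$ with probability at most $2e^{-2x^2/(nR^2)}$.

### 5.1 Representative seatings

A seating is *$\theta$-representative at time $t\ge t_1$* if, for every $k$, the set $S$ of the $k$ seats with the largest $\tau_j(t)$ has the property that $\sum_{j\in S}(b^{\pi(j)}-\phi)$ is $\theta n$-Lipschitz. This condition does not involve the course of play.

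**Lemma 2.** Let the functions $b^i$ be $L$-regular, let $0<\theta\le1$, and fix $t\ge t_1$.

(a) The seating fails to be $\theta$-representative at time $t$ with probability at most $(10nL/\theta)e^{-\theta^2n/(8L^2)}$.

(b) If it is $\theta$-representative at time $t$, then
$$\Big|\frac1n\sum_j\big(b^{\pi(j)}-\phi\big)(q_j(t))\Big|\le\theta V(t),\qquad\text{where } V(t):=\sum_{\max(0,t-m)<s\le t}|p(s)-p(s-1)|\le T.$$

*Proof.* (a) Let $v(x)$ be the average over $i$ of the variation of $(b^i)'$ on $[0,x]$. It is nondecreasing and at most $L$. The level sets of $\lfloor4v/\theta\rfloor$ partition $[0,1]$ into at most $5L/\theta$ intervals.

For a set $S$ of seats, put $F=\sum_{j\in S}((b^{\pi(j)})'-\phi')$. At two points of the same interval, the values of $F$ differ by at most $\theta n/4+\theta n/4$. Choose one point in each interval. At that point, $|F|\ge\theta n/2$ has probability at most $2e^{-\theta^2n/(8L^2)}$. A union bound over these points and the $n$ sets $S$ proves (a).

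(b) List the seats as $j_1,\ldots,j_n$ in decreasing order of $\tau_j(t)$, and put $f_k=\sum_{l\le k}(b^{\pi(j_l)}-\phi)$. Since $f_0=f_n=0$,
$$\sum_{k=1}^n(f_k-f_{k-1})(q_{j_k})=\sum_{k=1}^{n-1}\big(f_k(q_{j_k})-f_k(q_{j_{k+1}})\big).$$
The right side has absolute value at most $\theta n\sum_k|q_{j_k}-q_{j_{k+1}}|\le\theta nV(t)$. □

### 5.2 The potential is almost monotone

This subsection is deterministic and does not refer to a game. Fix a $T$-fair schedule, a number $K\ge1$, and a $K$-Lipschitz function $\phi:[0,1]\to[-K,K]$.

For $\eta\ge1/n$, an *$\eta$-path* is a sequence $p(t)\in[0,1]$, lasting finitely or infinitely many rounds, such that $|p(t)-p(t-1)|\le K/n$ for all $t$ and $|e(t)|\le\eta$ for $t\ge t_1$. Here $e$ and $\Psi$ are defined by (1) and (2). For $t>t_1$ and $r\ge2$, put
$$\Delta_t=y_{s_t}(t)-y_{s_t}(t-1),\qquad E_r=\frac1n\sum_{t_{r-1}<t\le t_r}\Delta_t^2 .$$

**Lemma 3.** On an $\eta$-path, the following hold for every $r\ge2$.

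(a) $|\Psi(t_r)-\Psi(t_{r-1})-E_r/2|\le\rho$, where $\rho:=4K^3T\eta$.

(b) If $t_{r-1}\le t<t'\le t_r$ and at most $kn$ steps $s\in(t,t']$ have $\Delta_s\ne0$, then $|p(t')-p(t)|\le\sqrt{kE_r}+2\eta$. In particular, $\operatorname{osc}[t_{r-1},t_r]\le\sqrt{TE_r}+2\eta$.

*Proof.* By (1),
$$p(t)-p(t-1)=\Delta_t/n+e(t)-e(t-1).$$
Summing and applying the Cauchy–Schwarz inequality gives (b).

Since $y_{s_t}(t)=\phi(p(t))$, step $t$ changes $\sum_jy_j^2$ by $2\phi(p(t))\Delta_t-\Delta_t^2$. Expanding $\Phi$ at $p(t)$ therefore gives
$$\Psi(t)-\Psi(t-1)=\frac{\Delta_t^2}{2n}+\phi(p(t))\big(e(t)-e(t-1)\big)+R_t,\qquad|R_t|\le\frac{K^3}{2n^2}.$$
Sum this over the round. The variation of $\phi(p(t))$ in the round is at most $K^2T$, so summation by parts bounds the sum of the middle terms by $\eta(2K+K^2T)$ in absolute value. The remainders contribute at most $K^3T/(2n)\le K^3T\eta$. This proves (a). □

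Let $W=\sup\Psi-\inf\Psi$. We always have $W\le K+K^2/2$, and $W\le3/2$ when $0\le\phi\le1$. The bound in the next proposition does not depend on the length of the path.

**Proposition 1.** There is $C_K\ge1$, depending only on $K$, such that whenever $C_KT\sqrt\eta\le\sigma\le1$, an $\eta$-path has at most $4W/\sigma$ rounds $r\ge2$ with $E_r\ge\sigma$.

*Proof.* We use a quantitative form of Sard's theorem, in a way familiar from stochastic approximation [4]. Put $\gamma=T\sqrt\eta\le1$ and $G(x)=\Phi(x)-x^2/2$. Constants in $O(\cdot)$ depend only on $K$. Note that $\eta$, $\rho$ and $T\rho$ are all $O(\gamma^2)$.

Suppose that $\Psi(t_r)<\Psi(t_{r-1})$. By Lemma 3, the fall is at most $\rho$, we have $E_r\le2\rho$, and $\operatorname{osc}[t_{r-1},t_r]=O(\gamma)$. Let $x=p(t_r)$. Every seat moved in round $r$, so $y_j(t_r)=\phi(x)+O(\gamma)$ for all $j$. These numbers have variance $O(\gamma^2)$, and by (1) their mean is $x+O(\gamma^2)$. Therefore
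$$G'(x)=\phi(x)-x=O(\gamma),\qquad\Psi(t_r)=G(x)+O(\gamma^2).$$
Choose $x'\in\gamma\mathbb Z\cap[0,1]$ within $\gamma$ of $x$. Since $G'$ is $(K+1)$-Lipschitz, $G(x)=G(x')+O(\gamma^2)$.

Thus the whole interval $[\Psi(t_r),\Psi(t_{r-1})]$ lies within $O(\gamma^2)$ of one of the at most $2/\gamma$ numbers $G(x')$. All such intervals consequently lie in one set $Z$ of measure $O(\gamma)$. Choose $C_K$ so large that both this measure and $\rho$ are at most $\sigma/8$.

If $r<r'$ and $\Psi(t_{r'})<\Psi(t_r)$, then every level between these two values is crossed downward in some round, and so belongs to $Z$. Hence $\Psi$ loses at most $\sigma/8$ over any number of consecutive rounds. A round with $E_r\ge\sigma$ gains at least $3\sigma/8$. So $N$ such rounds force a net gain of at least $N\sigma/4$, and this cannot exceed $W$. □

### 5.3 Proof of Theorem 1

Define
$$b^i(x)=\mathbb E\,w^i\big(BR^i(\lfloor x+\xi_1\rfloor_\varepsilon)\big).$$
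This function is constant on each interval $[k\varepsilon,(k+1)\varepsilon-\delta]$, and affine with absolute slope at most $1/\delta$ on each interval $[(k+1)\varepsilon-\delta,(k+1)\varepsilon]$. So it is $L$-regular with $L=3/(\varepsilon\delta)$. Set
$$K=L,\qquad\sigma=\frac{\varepsilon^2}9,\qquad\eta=\Big(\frac{\sigma}{C_KT}\Big)^2,\qquad\theta=\frac\eta{3T}.$$
Since $T\le n^{1/7}$, we have $L/n\le\eta/3$ for large $n$.

*Play is an $\eta$-path with high probability.* Let $\zeta_t$ be the contribution chosen at step $t$ minus $b^{\pi(s_t)}(p(t-1))$. Given $\pi$ and $a(0)$, the $\zeta_t$ are martingale differences bounded by 1. The $n$ indices $\tau_j(t)$ are deterministic. By Azuma's inequality, $|\sum_j\zeta_{\tau_j(t)}|\le\theta n$ except with probability $2e^{-\theta^2n/2}$.

If this bound holds and the seating is $\theta$-representative at time $t$, then Lemma 2(b) gives
$$|e(t)|\le\theta T+\theta+L/n\le\eta.$$
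The term $L/n$ accounts for replacing $p(\tau_j-1)$ by $p(\tau_j)$.

Now $\theta^2n$ is a constant multiple of $n/T^6$, and $n/T^6\ge n^{1/7}$. So by Lemma 2(a) there is $c_1=c_1(\varepsilon,\delta)>0$ such that, for large $n$ and every $t\ge t_1$,
$$\mathbb P(|e(t)|>\eta)\le e^{-2c_1n/T^6}/m.$$
Let $H=\lfloor e^{c_1n/T^6}\rfloor$. By a union bound, the first $H$ rounds form an $\eta$-path except with probability $e^{-c_1n/T^6}$.

*Few rounds of this path are not calm.* Suppose that round $r\ge2$ is not calm. Then $p$ crosses some interval $[k\varepsilon,k\varepsilon+\varepsilon/2]$ during the round. So there is a stretch of time in which $p$ stays in this interval and moves by at least $\varepsilon/2-2/n$.

The function $\phi$ is constant on the interval, so each seat has $\Delta_s\ne0$ at most once in that stretch. Lemma 3(b) with $k=1$ gives
$$\sqrt{E_r}\ge\varepsilon/2-2/n-2\eta\ge\varepsilon/3,$$
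that is, $E_r\ge\sigma$. By Proposition 1 there are at most $6/\sigma=54/\varepsilon^2$ such rounds. Lemma 1 now gives (a) for every $c\le c_1$.

*Frequency.* Split play into blocks of $H$ rounds. The argument above applies to each block, because the initial profile was allowed to depend on the seating. The expected number of steps of a block outside $PNE_{11\lambda\varepsilon}$ is therefore at most
$$m\big(110/\varepsilon^2+He^{-c_1n/T^6}\big)\le111m/\varepsilon^2.$$
A block has at least $Hn$ steps. So the limiting expected frequency of such steps is at most $111T/(\varepsilon^2H)$. This gives (b) with $c=c_1/2$ for large $n$. □

### 5.4 An averaging lemma

For exact convergence we need to understand the case $\phi(x)\approx x$. For a real sequence $p$ and $t\ge2m$, put
$$\omega(t)=\operatorname{osc}[t-2m,t],\qquad g(t)=p(t)-\frac1n\sum_jq_j(t).$$

**Lemma 4.** For every $T$ there are an integer $\ell$ and a constant $C\ge1$ such that the following holds for all $n\ge15$, all $T$-fair schedules, all real sequences $p$, and all $v\ge2m$.

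(a) If $|g|\le M$ on $(v,v+\ell m]$, then
$$\operatorname{osc}[v-2m,v+\ell m]\le\omega(v)+CM,\qquad\omega(v+\ell m)\le\omega(v)/4+CM.$$

(b) If $g\le0$ on $(v,v']$, then $p(v')\le p(v)+\omega(v)$. If $g\ge0$ on $(v,v']$, then $p(v')\ge p(v)-\omega(v)$.

*Proof.* Since $q_{s_t}(t)=p(t)$, the definition of $g$ is equivalent to
$$p(t)=\frac1{n-1}\sum_{j\ne s_t}q_j(t-1)+\frac n{n-1}\,g(t).\tag{3}$$
So $\max_jq_j$ cannot rise when $g\le0$, and $\min_jq_j$ cannot fall when $g\ge0$. This proves (b).

For (a), use the linearity of (3) to write $p=p^0+p^1$. Here $p^0$ equals $p$ up to time $v$ and then follows (3) with $g=0$, while $p^1$ vanishes up to time $v$. For $v<t\le v+\ell m$,
$$|p^1(t)|\le\frac2n\sum_{v<s<t}|p^1(s)|+2M.$$
By induction, $|p^1(t)|\le2M(1+2/n)^{t-v}\le2Me^{2\ell T}$.

For $p^0$, all later values lie in the interval spanned by the current $q_j$. We claim that the length of this interval shrinks by a factor of at most $1-\frac12 4^{-5T}$ in every $m$ steps.

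Normalize the interval to $[0,1]$. By symmetry, we may assume that a set $S$ of at least $n/2$ seats has $q_j\ge1/2$. In a batch of at most $\lfloor n/4\rfloor$ steps, at least $n/4$ members of $S$ do not move. So every value created in the batch is at least a quarter of the value of $\min_{j\in S}q_j$ at its start. Since $\lfloor n/4\rfloor\ge n/5$, the $m$ steps are covered by $5T$ batches, and every value created in them is at least $\frac12 4^{-5T}$. After $m$ steps all the $q_j$ have been replaced, which proves the claim.

Choose $\ell$ with $(1-\frac12 4^{-5T})^{\ell-2}\le1/4$, and take $C=4e^{2\ell T}$. □

### 5.5 Proof of Theorem 2

The schedule is $T$-fair, since its period is at most $Tn$ and contains every seat.

*Step 1: estimates that do not depend on scale.* We express each best reply as a function of the aggregate *after* the move, a device that goes back to Selten [17]. Extend $B^i$ to $\mathbb R$ by constants. For $n\ge2L$ the map $z\mapsto z+B^i(z)/n$ is an increasing bijection, so we can define $b^i$ by
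$$b^i\big(z+B^i(z)/n\big)=B^i(z).$$
At corresponding points, $(b^i)'=(B^i)'/(1+(B^i)'/n)$. The map $s\mapsto s/(1+s/n)$ is 4-Lipschitz on $[-L,L]$, so $b^i$ is $\Lambda$-regular with $\Lambda=10L$. For $t\ge t_1$, the player in seat $j$ plays exactly $b^{\pi(j)}(q_j(t))$.

Let $\theta>0$ be a small constant, to be chosen in terms of $L$, $T$ and $\varepsilon$. The order of the last moves at time $t\ge t_1$ depends only on $t$ modulo the period. By Lemma 2(a), all but an $e^{-cn}$ fraction of the seatings are therefore $\theta$-representative at *all* times. Fix such a seating and any initial profile.

Lemma 2(b) gives $|e(t)|\le\theta V(t)\le\theta T$. Apply Proposition 1 with $K=\Lambda$, $\sigma=\varepsilon^2/T$ and a sufficiently small constant $\eta<\varepsilon/2$, taking $\theta\le\eta/T$. At most $6T/\varepsilon^2$ rounds $r\ge2$ have $E_r\ge\sigma$, and the others are calm by Lemma 3(b). Lemma 1 proves part (b).

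For $t>m$, the mover's old and new actions are values of the same $\Lambda$-Lipschitz function at two aggregates from $[t-m,t]$. Hence
$$|p(t)-p(t-1)|\le\frac\Lambda n\operatorname{osc}[t-m,t].\tag{4}$$
Summing (4) to bound $V(t)$, we get, for $t\ge2m$,
$$|e(t)|\le\theta\Lambda T\,\omega(t).\tag{5}$$

*Step 2: magnification.* Take $\ell$ and $C$ from Lemma 4, and set
$$\kappa=\frac1{100C},\qquad N=\Big\lceil\frac{2\Lambda}\kappa\Big\rceil,\qquad\gamma=\frac\kappa{16N(\Lambda+1)},\qquad K=\Lambda+2.$$
Choose new constants $\sigma,\eta>0$ such that
$$C_KT\sqrt\eta\le\sigma\le1,\qquad\big((\ell+2)T+2\big)\big(\sqrt{T\sigma}+2\eta\big)\le\gamma.$$
Require also that $\theta\Lambda T\le\min(\eta,\kappa)$ and $n\ge\max(15,1/\eta)$. All these choices depend only on $L$ and $T$.

Suppose, for contradiction, that $p_-:=\liminf p(t)$ is smaller than $p_+:=\limsup p(t)$. Some closed interval $J\subset[0,1]$ of length at most $2(p_+-p_-)$ contains $p(t)$ for all large $t$. Let $h$ be the increasing affine map that takes $J$ onto $[0,1]$. Replace $p$ by $h\circ p$ and $\phi$ by $h\circ\phi\circ h^{-1}$, keeping the same notation.

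Now $p_+-p_-\ge1/2$. The function $\phi$ is still $\Lambda$-regular on $[0,1]$, and (4) and (5) still hold. For large $t$ we have $\omega(t)\le1$, so $|e(t)|\le\eta$ and each step has size at most $\Lambda/n$. By (1), some average of values of $\phi$ lies in $[-1,2]$, so $|\phi|\le K$.

Thus the sequence, restarted at a late time, is an $\eta$-path. By Proposition 1 and Lemma 3(b), all its sufficiently late rounds have oscillation at most $\sqrt{T\sigma}+2\eta$. A stretch of $(\ell+2)m$ steps meets at most $(\ell+2)T+2$ rounds. Therefore
$$\operatorname{osc}[t-2m,t+\ell m]\le\gamma\quad\text{for all large }t.\tag{6}$$

*Step 3: an interval on which $\phi'$ is close to 1.* Put $d(x)=\phi(x)-x$. By (1), (5) and (6), $|d(p(t))|\le(\Lambda+1)\gamma$ for large $t$. Every point of $[p_-,p_+]$ is within $\gamma$ of $p(t)$ for arbitrarily large $t$. So $|d|\le2(\Lambda+1)\gamma$ on $[p_-,p_+]$.

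Divide $[p_-,p_+]$ into $N$ equal closed intervals. On one of them, $I$, the variation of $d'$ is at most $\Lambda/N\le\kappa/2$. Its length is at least $1/(2N)\ge100\gamma$. The mean of $d'$ on $I$ is therefore at most $8N(\Lambda+1)\gamma=\kappa/2$ in absolute value. It follows that $d$ is $\kappa$-Lipschitz on $I$. Let $x_0$ be the midpoint of $I$.

*Step 4: crossing $x_0$ upward requires $d(x_0)>0$.* There are arbitrarily late times $v_0<v'$ such that
$$p(v_0)\le x_0-10\gamma,\qquad p(v')\ge x_0+10\gamma,\qquad|p-x_0|\le11\gamma\ \text{ on }[v_0,v'].$$
Put $v_k=v_0+k\ell m$, and consider the indices $k$ with $v_k\le v'$. Write
$$\omega_k=\omega(v_k),\qquad d_k=d(p(v_k)),\qquad\Omega_k=\operatorname{osc}[v_k-2m,v_{k+1}].$$
By (6), $p$ stays in $I$ during $[v_k-2m,v_{k+1}]$. Since $g(t)=e(t)+\frac1n\sum_jd(q_j(t))$, inequality (5) and Step 3 give
$$|g(t)-d_k|\le2\kappa\Omega_k\qquad\text{for }v_k<t\le v_{k+1}.\tag{7}$$
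Apply Lemma 4(a) with $M=|d_k|+2\kappa\Omega_k$. Since $2\kappa C=1/50$, we obtain
$$\Omega_k\le2(\omega_k+C|d_k|),\qquad\omega_{k+1}\le0.3\,\omega_k+1.1\,C|d_k|.\tag{8}$$

Call $k$ *locked* if $\omega_k\le6C|d_k|$. If $k$ is not locked, then (8) gives $\omega_{k+1}\le\omega_k/2$ and $\Omega_k\le3\omega_k$. So until the first locked index, $p$ stays within $6\omega_0\le6\gamma$ of $p(v_0)$. Hence there is a first locked index $k^*$ with $v_{k^*}\le v'$, and $p(v_{k^*})\le x_0-4\gamma$.

If $k$ is locked, then (8) gives $\kappa\Omega_k\le0.14|d_k|$. Counting zero as a sign, this has three consequences.

- By (7), $g$ has the sign of $d_k$ on $(v_k,v_{k+1}]$.
- The function $d$ has the sign of $d_k$ on the whole interval spanned by $p$ during $[v_k,v_{k+1}]$, and $|d_{k+1}|\ge0.86|d_k|$.
- By (8), $\omega_{k+1}\le2.9\,C|d_k|\le6C|d_{k+1}|$, so $k+1$ is locked.

The sign of $d_{k^*}$ therefore persists until time $v'$. If $d_{k^*}\le0$, Lemma 4(b) gives $p(v')\le p(v_{k^*})+\gamma<x_0$, which is false. So $d_{k^*}>0$, and $d$ is positive on the interval spanned by $p$ during $[v_{k^*},v']$. This interval contains $x_0$, so $d(x_0)>0$.

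*Step 5: conclusion.* The sequence also crosses $x_0$ downward at arbitrarily late times. The argument of Step 4, with signs reversed, gives $d(x_0)<0$. This is a contradiction.

Hence the original sequence $p(t)$ converges to some $p^*$. Then $a^i(t)\to a^{*i}:=b^i(p^*)$ for every $i$, and $p(a^*)=p^*$. By the definition of $b^i$, we have $a^{*i}=B^i(p^*-a^{*i}/n)$. So $a^*$ is a Nash equilibrium. □

### 5.6 Proof of Theorem 3

For a grid point $x\in\varepsilon\mathbb Z\cap[0,1]$, put $b^i(x)=w^i(BR^i(x))$ and $\phi(x)=\frac1n\sum_ib^i(x)$. Call a seating *$\theta$-balanced* if
$$\Big|\sum_{j\in S}\big(b^{\pi(j)}(x)-\phi(x)\big)\Big|\le\theta n$$
for every grid point $x$ and every cyclic interval $S$ of seats. By Hoeffding's inequality, this fails with probability at most $2n^2(1+1/\varepsilon)e^{-2\theta^2n}$.

We claim that, for $\theta$ small and $n$ large in terms of $\varepsilon$ and $H$, a $\theta$-balanced seating leaves at most $1/\varepsilon^2$ of the rounds $2,\ldots,H$ not calm, from every initial profile. The theorem then follows from Lemma 1, since the start of any round can be regarded as time 0.

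Suppose the claim fails along a sequence of examples with $n\to\infty$ and $\theta\to0$. For $s\in(0,H]$, let $z_n(s)$ be the contribution chosen at step $\lceil ns\rceil$. Pass to a subsequence along which $z_n\to z$ weak\* in $L^\infty$, the functions $\phi$ converge on the grid, and the set of rounds that are not calm is constant. Write $\phi$ for the limit function.

For $t\ge n$ we have $p(t)=\int_{t/n-1}^{t/n}z_n$. So the linearly interpolated aggregates converge uniformly on $[1,H]$ to the Lipschitz function
$$P(s)=\int_{s-1}^sz,\qquad\text{which satisfies } P'(s)=z(s)-z(s-1)\ \text{ a.e.}$$

If $s_0\in(1,H)$ and $P(s_0)$ is not a grid point, then for large $n$ all movers at times near $s_0$ observe the same grid point. By balance, $z=\phi(\lfloor P\rfloor_\varepsilon)$ almost everywhere near $s_0$.

Put $\Phi(x)=\int_0^x\phi(\lfloor x'\rfloor_\varepsilon)\,dx'$. On the set where $P$ is a grid point, both $P'$ and $(\Phi\circ P)'$ vanish almost everywhere. Hence $(\Phi\circ P)'=zP'$ almost everywhere on $[1,H]$, and
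$$\frac d{ds}\Big[\Phi(P(s))-\frac12\int_{s-1}^sz^2\Big]=\frac12\big(z(s)-z(s-1)\big)^2=\frac12P'(s)^2 .$$
The bracket lies in $[-1/2,1]$, so $\int_1^H(P')^2\le3$. By the Cauchy–Schwarz inequality, each round that is not calm contributes at least $4\varepsilon^2$ to this integral. So there are at most $3/(4\varepsilon^2)$ such rounds, a contradiction. □

## 6 Remarks

**1. Some seatings must be excluded.** The following is a robust variant of the cycle in Remark 2 of [2]. Take three groups $F,M,C$ of binary players, of sizes $0.3n$, $0.3n$ and $0.4n$. Action 0 pays 0. Action 1 pays $0.35-p$ in $F$, $0.65-p$ in $M$, and $p-0.5$ in $C$.

Start with everybody at 0, and let the groups move in the repeated order $F,M,C,M,F,C$. The aggregate runs through $0,\ 0.3,\ 0.6,\ 1,\ 0.7,\ 0.4,\ 0$. Every mover is at least $0.05$ from indifference, and switches. So for $\varepsilon<0.05$, any $\delta\le\varepsilon/2$ and large $n$, play never enters $PNE_{0.04}$. The same cycle occurs with action sets $[0,1]$ and best replies interpolated linearly near the thresholds. Thus Theorems 1 and 2 both fail for some seatings.

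**2. The noise in Theorem 1 is needed.** Let the players be identical, with actions $0,1,2,3$ and contributions $a/3$. Let $u(a,x)=-\operatorname{dist}(x,I_a)$, where
$$I_3=[0,0.48],\quad I_1=[0.48,0.5],\quad I_2=[0.5,0.52],\quad I_0=[0.52,1].$$
Break ties in favor of the interval on the right. Take $\varepsilon=0.001$, $\delta=0$, $n$ divisible by 100, and $h=0.06n$. Start with fractions $0.27,0.25,0.25,0.23$ of the seats at actions $0,1,2,3$, so that $p=0.48$. The following moves are then best replies, in the order listed:

- $h$ moves $0\to1$, then $h-1$ moves $1\to2$, then $h$ pairs of moves $(1\to2,\ 1\to0)$;
- $h$ moves $3\to2$, then $h-1$ moves $2\to1$, then $h$ pairs of moves $(2\to1,\ 2\to3)$.

They restore the initial counts, so they can be repeated forever. For each move, call the seat with the required action that has waited longest. A cycle has fewer than $8h$ steps and at least $h$ departures from each action, so this schedule is 9-fair.

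Actions 0 and 3 are always in use, and $p$ is always at least $0.02$ away from one of $I_0$ and $I_3$. So for large $n$ play never enters $PNE_{11\varepsilon}$, whatever the seating.

**3. Random schedules.** Theorem 1 applies, by conditioning, to any random $T$-fair schedule that is independent of the seating and of the noise. For example, drawing a new permutation in every round is 2-fair, and gives convergence in $O(n/\varepsilon^2)$ steps. Independent uniform movers are $O(\log n)$-fair over any polynomial horizon with high probability, and part (a) then gives the $n\log n$ rate of [2] for $BR(\varepsilon,\delta)$. We do not know how far the condition $T\le n^{1/7}$ can be relaxed.

**4. Aggregates of higher dimension.** The potential (2) requires $\phi$ to be a gradient, which is automatic only in dimension one. A general anonymous game with three actions has a two-dimensional aggregate, and Remark 3 of [2] describes such a game in which best replies cycle even with random movers.

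## References

[1] Aghaeeyan, A. and Ramazi, P. (2023) "From Discrete to Continuous Binary Best-Response Dynamics: Discrete Fluctuations Almost Surely Vanish with Population Size", arXiv:2311.01995.

[2] Babichenko, Y. (2012) "Best-Reply Dynamics in Large Anonymous Games", *Center for the Study of Rationality*, DP 600. Journal version: *Games and Economic Behavior* 81 (2013), 130–144. Remark numbers refer to the discussion paper.

[3] Babichenko, Y. (2018) "Fast Convergence of Best-Reply Dynamics in Aggregative Games", *Mathematics of Operations Research* 43, 333–346.

[4] Benaïm, M. (1999) "Dynamics of Stochastic Approximation Algorithms", *Séminaire de Probabilités XXXIII*, 1–68.

[5] Cooke, K.L. and Yorke, J.A. (1973) "Some Equations Modelling Growth Processes and Gonorrhea Epidemics", *Mathematical Biosciences* 16, 75–101.

[6] Daskalakis, C. and Papadimitriou, C.H. (2007) "Computing Equilibria in Anonymous Games", *48th IEEE Symposium on Foundations of Computer Science*, 83–93.

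[7] Dindoš, M. and Mezzetti, C. (2006) "Better-Reply Dynamics and Global Convergence to Nash Equilibrium in Aggregative Games", *Games and Economic Behavior* 54, 261–292.

[8] Dubey, P., Haimanko, O. and Zapechelnyuk, A. (2006) "Strategic Complements and Substitutes, and Potential Games", *Games and Economic Behavior* 54, 77–94.

[9] Ely, J.C. and Sandholm, W.H. (2005) "Evolution in Bayesian Games I: Theory", *Games and Economic Behavior* 53, 83–109.

[10] Hart, S. and Mansour, Y. (2010) "How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures", *Games and Economic Behavior* 69, 107–126.

[11] Heinrich, T., Jang, Y., Mungo, L., Pangallo, M., Scott, A., Tarbush, B. and Wiese, S. (2021) "Best-Response Dynamics, Playing Sequences, and Convergence to Equilibrium in Random Games", arXiv:2101.04222.

[12] Hoeffding, W. (1963) "Probability Inequalities for Sums of Bounded Random Variables", *Journal of the American Statistical Association* 58, 13–30.

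[13] Jensen, M.K. (2010) "Aggregative Games and Best-Reply Potentials", *Economic Theory* 43, 45–66.

[14] Kara, S., Martins, N.C. and Arcak, M. (2022) "Population Games with Erlang Clocks: Convergence to Nash Equilibria for Pairwise Comparison Dynamics", arXiv:2204.00593.

[15] Kukushkin, N.S. (2004) "Best Response Dynamics in Finite Games with Additive Aggregation", *Games and Economic Behavior* 48, 94–110.

[16] Londen, S.-O. (1973) "On a Nonlinear Volterra Integral Equation", *Journal of Differential Equations* 14, 106–120.

[17] Selten, R. (1970) *Preispolitik der Mehrproduktenunternehmung in der statischen Theorie*, Springer.
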